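# The optimal Kantorovich constant for an inverse-free Jarratt-type approximation under a surjectivity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse-free Jarratt-type method in Banach spaces when the first derivative is Lipschitz continuous but need not be invertible. With least-norm solutions of its linear subproblems, the method applies to inclusions $F(x)\in C$, where $C$ is a closed convex cone. Under Robinson's surjectivity condition at the starting point, we prove convergence whenever the Kantorovich number is at most an explicit algebraic number $s=0.4443\ldots$. This contains the theorem of Ezquerro and Hernández, which requires an equation, an invertible derivative and the bound $0.3006\ldots$. We also prove that $s$ is best possible under our hypotheses, already for underdetermined equations in finite-dimensional normed spaces.

*Keywords:* Cone inclusions in Banach spaces; Jarratt-type method; Recurrence relations; Optimal convergence criterion

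*AMS classification:* 65J15

## 1. Introduction

Multipoint iterations reach a high order with first derivatives only, so it is natural to ask how much of the convergence theory of Newton's method they retain. For an equation $F(x)=0$, where $F$ maps an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$, Argyros, Chen and Qian [1] proposed the fourth-order scheme

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
H_n&=F'(x_n)^{-1}\big[F'(x_n+\tfrac23(y_n-x_n))-F'(x_n)\big],\\
x_{n+1}&=y_n-\tfrac34H_n\big[I-\tfrac32H_n\big](y_n-x_n).
\end{aligned}\tag{1}
$$

Their analysis uses three derivatives of $F$. Ezquerro and Hernández [4, Theorem 2.1] assumed only

$$\|F'(x)-F'(y)\|\le K\|x-y\|,\qquad x,y\in\Omega,\tag{2}$$

and obtained R-quadratic convergence when

$$\|F'(x_0)^{-1}\|\le a,\qquad \|y_0-x_0\|\le b,\qquad abK<0.300637\ldots.\tag{3}$$

Further recurrence relations for (1), with applications to integral equations, are given in [3]. A local analysis under Hölder conditions is given in [2].

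Newton's method needs less than (3) in two respects: the constant can be $1/2$, and the derivative need not be invertible. Robinson [9] considered the inclusion $F(x)\in C$, where $C\subset Y$ is a closed convex cone. This covers underdetermined equations and systems of equations and inequalities. For reflexive $X$, he took as Newton step a least-norm solution of the linearized inclusion, and extended Kantorovich's theorem with invertibility replaced by $F'(x_0)X-C=Y$. See [5, 7] for later versions and [8] for underdetermined equations in arbitrary norms.

Our aim is to find the exact counterpart of this theorem for (1). Put

$$z_n=x_n+\tfrac23d_n,\qquad A_n=F'(z_n)-F'(x_n),\qquad y_n=x_n+d_n,\qquad x_{n+1}=y_n+u_n+v_n,$$

where $d_n,u_n,v_n$ are found successively from

$$F(x_n)+F'(x_n)d_n\in C,\qquad \tfrac34A_nd_n+F'(x_n)u_n\in C,\qquad \tfrac32A_nu_n+F'(x_n)v_n\in C.\tag{4}$$

If $C=\{0\}$ and $F'(x_n)$ is invertible, this is exactly (1). In general, the natural choice is a least-norm solution of each inclusion. A solvable inclusion has one if $X$ is reflexive, but our theorem is stated so as not to need this.

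In Section 2 we prove convergence under (2), Robinson's condition and $abK\le s=0.4443\ldots$. In Section 3 we show that the theorem is false with any larger constant, even when all least-norm solutions are unique. The counterexamples are underdetermined systems in non-Euclidean norms, and we do not claim that $s$ is optimal in the subclass of invertible derivatives. An example closes the paper.

All spaces are regarded as real. We write $B(x,r)$ for an open ball, $\overline{B(x,r)}$ for its closure, and $t_+=\max\{t,0\}$.

## 2. A convergence theorem

We use the polynomials

$$p(h)=1+\frac h2+\frac{h^2}2,\quad \delta(h)=1-hp(h),\quad \alpha(h)=\frac98+\frac{h^2(3+2h)^2}{18},\quad \beta(h)=\frac32-\frac h3-\frac{2h^2}3,$$

$$\psi(h,\nu)=\frac{20}9-\frac54h^2-\frac12h^3-\frac14h^4-2\beta(h)\nu+\alpha(h)\nu^2,$$

and, for $0\le h\le 1/2$, the functions

$$f(h)=\frac12\min_{7/8\le\nu\le1}\psi(h,\nu),\qquad \Phi(h)=\frac{h^2f(h)}{\delta(h)^2}.$$

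Let $s=0.4443\ldots$ be the positive fixed point of $\Phi$. As shown below, it is the only root in $J=[0.44,0.48]$ of

$$q(h)=\big(81+4h^2(3+2h)^2\big)\big(72-224h+45h^3+108h^4+45h^5+18h^6\big)+72h(9-2h-4h^2)^2 .$$

**Theorem 2.1.** *Let $X,Y$ be Banach spaces, $\Omega\subset X$ open and convex, and $C\subset Y$ a nonempty closed convex cone. Let $F:\Omega\to Y$ be Fréchet differentiable and $x_0\in\Omega$. Assume that, for positive constants $a,b,K$:*

*(i) for every $y\in Y$ there is $w\in X$ with $y+F'(x_0)w\in C$ and $\|w\|\le a\|y\|$;*

*(ii) there is $d\in X$ with $F(x_0)+F'(x_0)d\in C$ and $\|d\|\le b$;*

*(iii) condition (2) holds.*

*Suppose that $a_0=abK\le s$. Define $t_0=0$ and*

$$a_{n+1}=\Phi(a_n),\qquad \eta_n=a_n\Big(\frac1{aK}-t_n\Big),\qquad t_{n+1}=t_n+p(a_n)\eta_n .$$

*Then $t_n$ increases to a limit $r\le 1/(aK)$. If $\overline{B(x_0,r)}\subset\Omega$, the following hold.*

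*(a) Each inclusion in (4) has a solution satisfying the corresponding bound in*

$$\|d_n\|\le\eta_n,\qquad \|u_n\|\le\tfrac12a_n\eta_n,\qquad \|v_n\|\le\tfrac12a_n^2\eta_n,\tag{5}$$

*provided that all previously chosen vectors satisfy theirs. In particular, least-norm solutions satisfy (5).*

*(b) For every sequence satisfying (4) and (5), the points $x_n,y_n,z_n$ lie in $B(x_0,r)$, and $x_n$ converges to a point $x^*\in\overline{B(x_0,r)}$ with $F(x^*)\in C$. Moreover,*

$$\|x^*-x_n\|\le r-t_n\le\frac{\gamma^{2^n-1}\delta(a_0)^n}{aK},\qquad \gamma=\frac{a_1}{a_0}\le1.\tag{6}$$

*(c) If $a_0<s$, then $\gamma<1$ and the R-order is at least two. It is at least four if, in addition, least-norm solutions are used and $F$ has a Lipschitz third derivative near $x^*$.*

*(d) If $C=\{0\}$ and $F'(x_0)$ is invertible, the sequence is that of (1), and $F$ has no zero other than $x^*$ in $B(x_0,2/(aK)-r)\cap\Omega$.*

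**Proof.** *Step 1: the real functions.* For $0<h\le1/2$ and $7/8\le\nu\le1$, write $\delta=\delta(h)>0$ and

$$U=\frac{h^2}2,\quad V=\frac{h^3}2,\quad \tau=1-\frac34\nu,\quad \ell=\Big(\frac23-\tau\Big)h,\quad c=\nu\Big(U+\frac23V\Big),\quad W=U+V-c.\tag{7}$$

These numbers are positive. Put

$$Q=\tfrac12(\tau h)^2+\tfrac12\ell^2+\tfrac49\nu hV+\tfrac12\big(\tfrac h3+c\big)^2+\tfrac12W^2+\delta W.\tag{8}$$

Since $W+\delta=1-h-c$, the last two terms add up to $\frac12(1-h-c)^2-\frac12\delta^2$. Substituting $c=\nu h^2(3+2h)/6$ and $\delta^2=1-2h+\frac54h^4+\frac12h^5+\frac14h^6$ gives

$$Q=\tfrac12h^2\psi(h,\nu).$$

In powers of $h$,

$$\psi=\big(\tfrac{20}9-3\nu+\tfrac98\nu^2\big)+\tfrac23\nu h+\big(\tfrac43\nu+\tfrac12\nu^2-\tfrac54\big)h^2+\big(\tfrac23\nu^2-\tfrac12\big)h^3+\big(\tfrac29\nu^2-\tfrac14\big)h^4 .$$

All coefficients but the last are positive, and $\partial_h\psi\ge\frac7{12}-h^3>0$. Hence $f$ is positive, continuous and increasing, and $\Phi(h)/h$ is strictly increasing.

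On $J$, the quotient $\beta/\alpha$ decreases from $0.951\ldots$ to $0.894\ldots$. It is therefore the minimizing value of $\nu$, and substitution gives

$$h-\Phi(h)=\frac{h\,q(h)}{5184\,\alpha(h)\,\delta(h)^2},\qquad h\in J.$$

As $q(0.4443)>0>q(0.4444)$, the description of $s$ follows. Also, $\Phi(h)<h$ on $(0,s)$ and $\Phi(h)>h$ on $(s,1/2]$.

*Step 2: the real sequences.* By Step 1, $\{a_n\}$ is positive and nonincreasing, and $\gamma<1$ if $a_0<s$. From

$$1-aKt_{n+1}=\delta(a_n)(1-aKt_n)$$

we see that $t_n$ increases strictly to some $r\le1/(aK)$.

The inequality $a_{n+1}\le\gamma a_n^2/a_0$ gives $a_n\le\gamma^{2^n-1}a_0$. Consequently,

$$\frac{\eta_{n+1}}{\eta_n}=\frac{a_nf(a_n)}{\delta(a_n)}\le\gamma^{2^n}\delta(a_0),\qquad \eta_n\le\gamma^{2^n-1}\delta(a_0)^nb.$$

Since $r-t_n=\sum_{j\ge n}p(a_j)\eta_j$ and $p(a_0)b/(1-\delta(a_0))=1/(aK)$, we obtain the second inequality in (6). We also obtain

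$$r\le\frac{p(a_0)\,b}{1-\gamma\delta(a_0)},\qquad \gamma\delta(a_0)=\frac{a_0f(a_0)}{\delta(a_0)}.\tag{9}$$

In particular, $r<1/(aK)$ if $a_0<s$.

*Step 3: solvability of the linear problems.* We recall the perturbation argument of Graves [6] and Robinson [10]. Let $x\in\Omega$ with $aK\|x-x_0\|<1$, let $D=F'(x)-F'(x_0)$, and let $y\in Y$. By (i), we can choose $w_0,w_1,\ldots$ such that

$$y+F'(x_0)w_0\in C,\qquad Dw_j+F'(x_0)w_{j+1}\in C,$$

with $\|w_0\|\le a\|y\|$ and $\|w_{j+1}\|\le a\|Dw_j\|$. As $C$ is closed and $C+C\subset C$, the sum $w=\sum w_j$ satisfies

$$y+F'(x)w\in C,\qquad \|w\|\le\frac{a}{1-aK\|x-x_0\|}\,\|y\|.\tag{10}$$

*Step 4: the induction.* Suppose that $\|x_n-x_0\|\le t_n$ and that $d_n$ solves the first inclusion in (4) with $\|d_n\|\le\eta_n$. For $n=0$ such a vector exists by (ii), because $\eta_0=b$.

Let $\rho=1/(aK)-t_n$. Divide the norm of $X$ by $\rho$ and that of $Y$ by $K\rho^2$. Write $h=a_n$ and $x_+=x_{n+1}$, and drop the index $n$. Use the notation (7), with a value of $\nu$ that minimizes $\psi(h,\cdot)$ on $[7/8,1]$.

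In the new norms, the Lipschitz constant is $1$ and $\|d\|\le h$. The factor in (10) is at most $1/(1-t)$ at points within distance $t<1$ of $x$. Since $\|A\|\le\frac23h$, the second inclusion in (4) has a solution with $\|u\|\le U$. For any such $u$, the third has a solution with $\|v\|\le V$. These are the bounds (5).

For any such $u$ and $v$, define

$$k=x+\tau d,\qquad m=x+d+\nu u+\tfrac23\nu v .$$

The points $y,z,k,m,x_+$ are within $h+U+V=1-\delta$ of $x$. In the original norm they are therefore within $t_{n+1}<r$ of $x_0$.

Let $E_1,E_2,E_3$ be the left-hand sides in (4), and let $T(x',x'')=F(x'')-F(x')-F'(x')(x''-x')$. We claim that

$$F(x_+)+F'(x_+)(m-x_+)=E_1+\nu E_2+\tfrac23\nu E_3+R,\tag{11}$$

where

$$R=T(x,k)-T(z,k)+\tfrac23\nu Av+T(z,m)-T(x_+,m).$$

Indeed, the left-hand side of (11) equals $F(z)+F'(z)(m-z)+T(z,m)-T(x_+,m)$, and

$$F(z)+F'(z)(m-z)=T(x,k)-T(z,k)+F(x)+F'(x)(m-x)+A(m-k).$$

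Inserting $m-k=\nu(\frac34d+u+\frac23v)$ gives (11).

Now $\|T(x',x'')\|\le\frac12\|x''-x'\|^2$, and

$$\|k-x\|\le\tau h,\qquad \|k-z\|\le\ell,\qquad \|m-z\|\le\tfrac h3+c,\qquad \|m-x_+\|\le W.$$

Thus $\|R\|\le Q-\delta W$ by (8). By (10), there is $w$ with $R+F'(x_+)w\in C$ and $\|w\|\le\|R\|/\delta$. Since $E_1,E_2,E_3\in C$, identity (11) shows that $d_+=m-x_++w$ satisfies

$$F(x_+)+F'(x_+)d_+\in C,\qquad \|d_+\|\le\frac Q\delta=\delta\,\Phi(h).$$

In the original norm this bound is $\rho\,\delta(a_n)a_{n+1}=\eta_{n+1}$. The induction is complete, and (a) is proved.

We have also shown that $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. So $x_n$ converges to a point $x^*$ satisfying (6). Letting $n\to\infty$ in the first inclusion of (4) gives $F(x^*)\in C$. This proves (b) and the first part of (c).

*Step 5: order four.* Under the additional assumptions in (c), put $\varepsilon=\|d_n\|$. Since $r<1/(aK)$, the factors in (10) are bounded along the sequence. Hence $\|u_n\|=O(\varepsilon^2)$ and $\|v_n\|=O(\varepsilon^3)$.

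For large $n$, Taylor's formula at $x=x_n$ shows that both $\frac34Ad+\frac32Au$ and $T(x,x_+)$ equal

$$\tfrac12F''(x)(d,d)+F''(x)(d,u)+\tfrac16F'''(x)(d,d,d)+O(\varepsilon^4).$$

Therefore $F(x_+)=E_1+E_2+E_3+O(\varepsilon^4)$, and (10) gives $\|d_{n+1}\|=O(\|d_n\|^4)$. It follows that $\|x^*-x_n\|=O(\|d_n\|)$, which proves (c).

*Step 6: the invertible case.* In case (d), we have $\|F'(x_0)^{-1}\|\le a$. Every $F'(x_n)$ is invertible by the Banach lemma, so (4) reduces to (1).

For uniqueness we use the usual argument, as in [4]. If $y^*$ is a zero in the stated set, the operator $P=\int_0^1F'(x^*+t(y^*-x^*))\,dt$ satisfies

$$\|I-F'(x_0)^{-1}P\|\le\tfrac12aK\big(\|x^*-x_0\|+\|y^*-x_0\|\big)<1 .$$

So $P$ is invertible, and $P(y^*-x^*)=0$ gives $y^*=x^*$. □

**Remark 2.2.** The radius in [4, Theorem 2.1] is the bound for $r$ in (9) with $f(a_0)$ replaced by $(8+8a_0+5a_0^2+2a_0^3+a_0^4)/8>1$. Since $f(a_0)\le f(s)=\delta(s)^2/s<0.39$, Theorem 2.1 contains that result, with a smaller existence ball and a larger uniqueness ball.

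## 3. Optimality of the constant

**Theorem 3.1.** *For every $\sigma>s$ there are finite-dimensional normed spaces $X,Y$, an operator $F:X\to Y$, a point $x_0$ and an integer $N$ with the following properties. Conditions (i)–(iii) hold with $\Omega=X$, $C=\{0\}$ and $abK<\sigma$. For $n\le N$, each equation in (4) has a unique least-norm solution. At the resulting point $x_{N+1}$, the equation $F(x_{N+1})+F'(x_{N+1})d=0$ has no solution.*

**Proof.** We first construct a function of three variables for which the estimate of $R$ in (11) is an equality. We then link rescaled copies of it so that each step uses new coordinates, a device familiar from lower bounds in oracle complexity.

We use the following fact. If a $C^1$ function on $(\mathbb R^j,\|\cdot\|_1)$ is smooth on each of finitely many polyhedral pieces, with all second partial derivatives in $[-1,1]$, then its derivative is $1$-Lipschitz.

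*Step 1: an extremal function.* Fix $h\in J$, take $\nu=\beta(h)/\alpha(h)$, and use the notation (7) and (8), so that $Q=h^2f(h)$. In $\mathbb R^3$, with coordinates $(\xi,\zeta,\omega)$, let $O$ be the origin, $Z=(\frac23h,0,0)$ and $P=(h,U,V)$.

We construct a piecewise quadratic $C^1$ function $\varphi$, with all second partial derivatives in $[-1,1]$, such that

$$
\begin{gathered}
\varphi(O)=\varphi_\xi(O)=0,\qquad U\varphi_\zeta(O)+\tfrac34h\,\varphi_\xi(Z)=0,\\
V\varphi_\omega(O)+\tfrac32U\,[\varphi_\zeta(Z)-\varphi_\zeta(O)]=0,
\end{gathered}\tag{12}
$$

and

$$\varphi(P)=\delta^2\Phi(h),\qquad \|\nabla\varphi(P)\|_\infty\le\delta.\tag{13}$$

Divide the plane into five sectors and define

$$
\Theta(\lambda,\mu)=
\begin{cases}
\frac12\lambda^2, & \lambda\le0,\ \mu\le0,\\
0, & 0\le\lambda\le-\mu,\\
\frac12(\lambda+\mu)^2, & -\mu\le\lambda\le-2\mu,\\
\frac38\lambda^2+\frac12\lambda\mu, & \lambda\ge2|\mu|,\\
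\frac12(\lambda^2+\mu^2), & \mu\ge0,\ \lambda\le2\mu.
\end{cases}
$$

Adjacent pieces differ by multiples of $\lambda^2$, $(\lambda+\mu)^2$, $(\lambda+2\mu)^2$, $(\lambda-2\mu)^2$ and $\mu^2$, respectively, so $\Theta$ is $C^1$. Its second partial derivatives lie in $[0,1]$, and $\Theta_{\lambda\lambda}=1$ for $\lambda<0$. Since $\tau<\frac23$, all second partial derivatives of

$$
\begin{aligned}
g_1&=\tfrac12\big(\tfrac23h-\xi\big)_+^2-\tfrac12(\tau h-\xi)_+^2+\tfrac12(\zeta+\omega-c)_+^2,\\
g_2&=\Theta\big(\xi+\zeta-\tfrac23h,\ \omega-\tfrac13h-c\big)-\tfrac12(\tau h-\xi-\zeta)_+^2
\end{aligned}
$$

also lie in $[0,1]$. Put

$$\kappa=\frac{2h(1-h-c)}{3\ell}=\frac{8(1-h-c)}{9\nu-4}.$$

As $h\ge0.44$ and $\nu\ge\frac78$, we have $c>0.1$, whence $0<\kappa<3.68/3.875<1$. Let $g=(1-\kappa)g_1+\kappa g_2$ and, for $x=(\xi,\zeta,\omega)$, define

$$\varphi(x)=\tfrac12(\xi+\zeta+\omega)^2-2\,[g(x)-g(O)-g'(O)x]+\big(\tfrac94\nu-2\big)\zeta+(1-2h-2c)\,\omega .$$

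All second partial derivatives of $\varphi$ lie in $[-1,1]$.

From $\nabla g(O)=(-\ell,-\kappa\ell,0)$ and $\nabla g(Z)=0$ we obtain

$$\nabla\varphi(O)=\big(0,\ \tfrac94\nu-2,\ 1-2h-2c\big),$$

$$\nabla\varphi(Z)-\nabla\varphi(O)=\big(\tfrac23h-2\ell,\ \tfrac23h-2\kappa\ell,\ \tfrac23h\big).$$

Substituting $\ell=h(9\nu-4)/12$ and $\kappa\ell=\frac23h(1-h-c)$ proves (12).

Next, $2c\ge U+V$ and $V\le h/3$. So the arguments of $\Theta$ at $P$ satisfy

$$\lambda+\mu=W>0,\qquad \lambda+2\mu=U+2V-\tfrac13h-2c\le0,$$

and lie in the third sector. Hence $g(P)=\frac12W^2$ and $\nabla g(P)=(\kappa W,W,W)$. Using $U+V=c+W$ and $\delta=1-h-c-W$, we find

$$
\begin{aligned}
\varphi_\omega(P)&=\delta,\\
\varphi_\zeta(P)&=\delta+\tfrac94\nu+\big(2+\tfrac43h\big)c-3+\tfrac23h+\tfrac43h^2=\delta+2(\alpha\nu-\beta)=\delta,\\
\varphi_\xi(P)&=h+U+V-2\kappa W-2\ell .
\end{aligned}
$$

Because $\frac{31}{48}h\le2\ell\le\frac56h$ and $2W\le U+V$,

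$$0<\varphi_\xi(P)\le\tfrac{17}{48}h+U+V<0.341<\delta(0.48)\le\delta .$$

This proves the inequality in (13).

To compute $\varphi(P)$, apply the algebraic identity (11) to $\varphi$, with $x=O$, $d=(h,0,0)$, $u=(0,U,0)$ and $v=(0,0,V)$. By (12), $E_1=E_2=E_3=0$. Along the $\xi$-axis, $\varphi_{\xi\xi}=1$ between $O$ and $k$, and $\varphi_{\xi\xi}=-1$ between $k$ and $Z$. Also, $g$ vanishes at $Z$ and at $m=(h,\nu U,\frac23\nu V)$. Therefore

$$T(O,k)=\tfrac12(\tau h)^2,\qquad T(Z,k)=-\tfrac12\ell^2,\qquad Av=\tfrac23hV,$$

$$T(Z,m)=\tfrac12\big(\tfrac h3+c\big)^2,\qquad T(P,m)=\tfrac12W^2-2\big[-\tfrac12W^2+W^2\big]=-\tfrac12W^2 .$$

So $R=Q-\delta W$. Since $\varphi'(P)(m-P)=-\delta W$, we conclude that $\varphi(P)=Q=\delta^2\Phi(h)$.

*Step 2: the parameters.* Let $\bar h=0.65\ldots$ be the positive zero of the polynomial $\delta$. We have $\Phi(0.48)>0.75>\bar h$, and $\Phi(h)>h$ on $(s,0.48]$. Thus the successive preimages of $\bar h$ under $\Phi$ lie in $(s,0.48)$ and decrease to $s$. We may therefore choose $N\ge1$ and

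$$s<h_0<\dots<h_{N-1}<0.48,\qquad h_N=\bar h,\qquad h_{n+1}=\Phi(h_n),\qquad h_0<\sigma.$$

Put $\rho_0=1$ and $\rho_{n+1}=\delta(h_n)\rho_n$. Then $\rho_n>0$ for $n\le N$, while $\rho_{N+1}=0$. For $n<N$, let $\varphi_n(x)=\rho_n^2\varphi(x/\rho_n)$, where $\varphi$ is the function of Step 1 for $h=h_n$.

*Step 3: the operator.* Let $X_0=\mathbb R^{3(N+1)}$ carry the $\ell^1$ norm, with coordinates grouped in blocks $(\xi_n,\zeta_n,\omega_n)$, $0\le n\le N$. Let $S_n$ be the sum of the coordinates in the blocks preceding block $n$, and let $S$ be the sum of all coordinates.

Let $Y=\mathbb R^{3(N+1)+1}$ carry the maximum norm. Define $G:X_0\to Y$ with one component for each coordinate and one further component:

$$
\begin{aligned}
G^{\xi_0}&=h_0-\xi_0,\\
G^{\xi_n}&=\varphi_{n-1}(\xi_{n-1},\zeta_{n-1},\omega_{n-1})-(1-S_n)\xi_n &&(1\le n\le N),\\
G^{\zeta_n}&=\tfrac12\xi_n^2-(1-S_n)\zeta_n &&(0\le n\le N),\\
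G^{\omega_n}&=\xi_n\zeta_n-(1-S_n)\omega_n &&(0\le n\le N),\\
G^{*}&=(L/\pi)^2\big(1-\cos(\pi\omega_N/L)\big), && L=\tfrac12\rho_Nh_N^3 .
\end{aligned}
$$

In each component, the terms contribute to different entries of the Hessian. So all second partial derivatives lie in $[-1,1]$, and $G'$ is $1$-Lipschitz.

Choose $\theta\in(0,1)$ with $h_0/\theta<\sigma$. On $X=X_0\times Y$, normed by $\|x\|_1+\|y\|_\infty$, define

$$F(x,y)=G(x)+\theta\,(1-S(x))\,y .$$

When $(x,y)$ changes by $(\Delta x,\Delta y)$, the vector $F'(x,y)(x',y')$ changes in norm by at most

$$\|\Delta x\|\|x'\|+\|\Delta y\|\|x'\|+\|\Delta x\|\|y'\| .$$

Hence (iii) holds with $K=1$. At $x_0=0$, condition (i) holds with $a=1/\theta$, using the second factor of $X$. We identify $X_0$ with $X_0\times\{0\}$.

*Step 4: the iterates.* Let $d_n,u_n,v_n$ point along the positive $\xi_n$-, $\zeta_n$- and $\omega_n$-axes, with lengths $\rho_nh_n$, $\frac12\rho_nh_n^2$ and $\frac12\rho_nh_n^3$. Put $x_{n+1}=x_n+d_n+u_n+v_n$, so that $1-S(x_n)=\rho_n$.

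We check that these vectors solve (4) for $n\le N$. Only the restriction of $G$ to the affine space through $x_n$ in the directions of block $n$ is involved. On this space:

- The components belonging to earlier blocks vanish identically. For $G^{\xi_j}$ with $j\ge1$, this is the equality in (13).
- The components of block $n$ are $\rho_n(\rho_nh_n-\xi_n)$, $\frac12\xi_n^2-\rho_n\zeta_n$ and $\xi_n\zeta_n-\rho_n\omega_n$. They satisfy (4) by substitution.
- If $n<N$, then $G^{\xi_{n+1}}$ equals $\varphi_n$, which satisfies (4) by (12). All later components vanish identically.
- If $n=N$, then $G^*$ and its gradient vanish at $x_N$ and $z_N$.

Thus (4) holds. In particular, (ii) holds with $b=h_0$, and $abK=h_0/\theta<\sigma$.

We now show that these are the unique least-norm solutions. Let $w$ be one of $d_n,u_n,v_n$, and let $j$ be its nonzero coordinate. Any solution $(x',y')$ of the same equation satisfies

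$$G'(x_n)x'+\theta\rho_ny'=G'(x_n)w .$$

The gradient of $G^j$ at $x_n$ has $j$th entry $-\rho_n$, and its other entries have modulus at most $\rho_n$. For $j=\xi_n$ with $n\ge1$ this follows from the inequality in (13). In the remaining cases those entries vanish. The $j$th component of the equation therefore gives

$$\|w\|\le\|x'\|_1+\theta\|y'\|_\infty .\tag{14}$$

Hence $\|(x',y')\|>\|w\|$ unless $y'=0$. If $y'=0$, then $x'=w$, because the first $3(N+1)$ rows of $G'(x_n)$ form a triangular matrix with nonzero diagonal.

Finally, at $x_{N+1}$ we have $\omega_N=L$, $S=1$ and $y=0$. The last component of $F$ there has the value $2(L/\pi)^2\ne0$ and has zero derivative. So the next linear equation has no solution. □

**Remark 3.2.** The construction also shows that the rates in Theorem 2.1 are exact. Steps 3 and 4 apply with infinitely many blocks, $X_0=\ell^1$ and $Y=\ell^\infty$, if $G^*$ is omitted. In both cases below, the components of $G$ have $1$-Lipschitz derivatives and uniformly bounded values and gradients at $0$. Hence $G$ maps into $\ell^\infty$ and has a $1$-Lipschitz Fréchet derivative.

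First take $h_n=s$ for all $n$ and $\theta=1$. Then $a=K=1$ and $a_0=s$, and the steps still have least norm by (14). We get $\|x^*-x_n\|=\delta(s)^n$, so (5) and (6) are equalities for every $n$.

Next take $\theta=\frac12$, $h_0=\frac1{10}$ and $h_{n+1}=\frac{25}{144}h_n^2/\delta(h_n)^2$, so that $a_0=\frac15<s$. Use the function

$$\varphi=\tfrac12\xi^2-\big(\xi-\tfrac14h\big)_+^2+\big(\xi-\tfrac23h\big)_+^2+\tfrac14\zeta .$$

It satisfies (12), with $\varphi(P)=\frac{25}{144}h^2$ and $\nabla\varphi(P)=(\frac h6,\frac14,0)$. Thus (13) holds for $h=h_n$ with $h_{n+1}$ in place of $\Phi(h_n)$. Now $\rho_n\to\rho_\infty>0$ and $\|x^*-x_n\|=\rho_n-\rho_\infty\sim\rho_\infty h_n$. The order of convergence is exactly two.

## 4. Example

We adapt the example of [4] to a problem that is not covered by the theorem given there. On $\Omega=(-1,1)^3$, with maximum norms, consider

$$x^3\ln x^2+x+y+2z-\tfrac13=0,\qquad x+y-2z+5yz\le0,$$

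where $x^3\ln x^2$ is taken to be $0$ at $x=0$. Let $F$ consist of the two left-hand sides, let $C=\{0\}\times(-\infty,0]$, and start at the origin. The derivative there is not invertible, and the third derivative does not exist.

The vector $w=-\frac14(\lambda+\mu,\lambda+\mu,\lambda-\mu)$ solves $(\lambda,\mu)+F'(0)w=0$, so we may take $a=\frac12$ and $b=\frac1{12}$. Since $|6x\ln x^2+10x|\le10$ on $(-1,1)$ and the second derivative of $5yz$ has norm $10$, we may take $K=10$. Hence

$$0.300637\ldots<a_0=\tfrac5{12}<s,\qquad r\le\tfrac15 .$$

Theorem 2.1 applies, with $\gamma<0.73$ and $\delta(a_0)<0.47$. Every sequence generated by (4) with least-norm solutions converges to a solution $x^*$ of the system, and

$$\|x^*-x_n\|_\infty\le\tfrac15\,(0.73)^{2^n-1}(0.47)^n,\qquad n\ge0 .$$
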